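# Optimal Deconvolution Kernels from a Small Error-Free Sample: Minimax Rates for Unknown Spherically Symmetric Errors

Claude

*Autonomous unpublished manuscript*

A density on $\mathbb R^d$ is to be estimated from $n$ observations with additive errors of unknown distribution, together with $M$ error-free observations that are not paired with them. An estimator is constructed that needs neither the smoothness of the density nor the error law. For bounded densities in a Sobolev ball of order $\delta\ge1$ and every spherically symmetric error law, its mean integrated square error exceeds that of the optimal radial deconvolution kernel by at most $O(M^{-2\delta/(2\delta+s)})$. The exponent $s$ is explicit, is below 2 in every dimension, and cannot be improved when $n$ is large. A mild tail bound on the density reduces it to 1. For ordinary smooth errors of order at least $d$, exact minimax rates in both sample sizes are derived, with and without symmetry. For ordinary smooth normal scale mixtures, not knowing the error law adds a term of exact order $(\log M)^2/M$.

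## 1. Introduction

The accuracy of a kernel density estimator depends on smoothing choices that are hard to make. Watson and Leadbetter [1] found the kernel that minimizes the mean integrated square error (MISE), but it involves the unknown density. Bernacchia and Pigolotti [2] approximated it through a self-consistency equation, and Zhang, Hu, and Feng [3] carried this approach over to data with measurement errors. In that setting the optimal deconvolution kernel involves the error distribution as well. This raises the question of how much additional information is needed to do as well as that kernel.

We observe i.i.d. copies $Y_1,\dots,Y_n$ of
$$Y=X+\varepsilon,\tag{1}$$
where $X\in\mathbb R^d$ has the unknown density $f$, and $\varepsilon$ is independent of $X$ and has distribution $P$. We also observe an independent sample $X_{-1},\dots,X_{-M}$ from $f$. This describes a large inexpensive survey and a small precise survey of the same population. No unit is measured twice, so no error is ever observed.

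For known $P$, optimal rates go back to Carroll and Hall [4] and Fan [5]; see Comte and Lacour [6] for several dimensions. If $f$ has smoothness $\delta$ and the error is ordinary smooth of order $\beta_0$, the rate is $n^{-2\delta/(2\delta+2\beta_0+d)}$. Delaigle and Meister [7] showed how to combine observations that have different known error laws.

For unknown $P$, the usual remedies are repeated measurements [8] or a sample of $M$ pure errors. For the latter design with $d=1$, Neumann [9] and Johannes [10] obtained the additional term $M^{-((\delta/\beta_0)\wedge1)}$, and adaptive procedures were given in [11, 12]. Farahi and Vashistha [13] use an audit sample of paired true and contaminated values. In imaging, Ryckeboer et al. [14] learn a degradation operator from unpaired data. We know of no minimax theory for density estimation in our unpaired design with unknown $P$. Discarding the $Y_j$ gives the rate $M^{-2\delta/(2\delta+d)}$.

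In the present paper, we obtain the following results for bounded densities of Sobolev smoothness $\delta\ge1$.

1. For all spherically symmetric errors, the risk of the optimal radial kernel is attained with leading constant one and a remainder $M^{-2\delta/(2\delta+s)}$, where $s<2$. Thus the error-free sample does not suffer from the curse of dimensionality. The exponent is sharp for large $n$.
2. For ordinary smooth errors with $\beta_0\ge d$, this gives the exact minimax rate. If the symmetry is dropped and only the decay of the characteristic function is known, no number of contaminated observations improves on $M^{-2\delta/(2\delta+d)}$.
3. For ordinary smooth normal scale mixtures, such as Laplace errors, the additional term is of exact order $(\log M)^2/M$, also when $d=1$. A sample of pure errors cannot achieve this if $\beta_0>2\delta$.

Our estimator regresses one empirical characteristic function on the other, sphere by sphere. Comparing Fourier transforms on shells is an old idea in electron microscopy [15], and our last step is the linear aggregation of Rigollet and Tsybakov [16]. The variance is controlled with the restriction inequalities of Agmon and Hörmander [17] and of Stein and Tomas [18, 19]. The lower bound builds on Knapp's example (see [19]), which we turn into a family of target densities and spherical error laws that all give the same law of $Y$.

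Section 2 contains the estimator and the main results. Section 3 works out the required sample sizes in some examples. All proofs are given in the Appendix.

## 2. Methodology and the Main Results

### 2.1. Error Distribution Is Known

Write $\phi_g(t)=\int e^{it\cdot x}g(x)\,dx$, let $g^\vee$ be the inverse Fourier transform, and let $\|\cdot\|$ be the $L^2$ norm. Let $\sigma_r$ be surface measure on $\{|t|=r\}$, or counting measure if $d=1$. The inner product and norm of $L^2(\sigma_r)$ are $\langle\cdot,\cdot\rangle_r$ and $\|\cdot\|_{(r)}$. For a radial function we write $\phi(r)$ for its value at $|t|=r$.

For $\delta\ge1$ and $m>0$, put
$$\mathcal F=\Big\{f\text{ density}:\ f\le m,\ \int|\phi_f(t)|^2(1+|t|^2)^\delta dt\le m\Big\}.\tag{2}$$
For $d\ge2$, let $\mathcal F^*$ consist of the $f\in\mathcal F$ with $f(x)\le m(1+|x|)^{-3/2}$. For $d=1$, put $\mathcal F^*=\mathcal F$.

For $\beta_0>0$, let $\mathcal G$ be the class of ordinary smooth error laws, defined by
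$$c_0(1+|t|^2)^{-\beta_0/2}\le|\phi_\varepsilon(t)|\le c_1(1+|t|^2)^{-\beta_0/2},\qquad t\in\mathbb R^d.\tag{3}$$
We use three kinds of subclasses.

- $\mathcal G_0$ consists of the spherically symmetric members of $\mathcal G$.
- For an integer $k\ge1$, $\mathcal G_k$ consists of the members of $\mathcal G_0$ with $\phi_\varepsilon\in C^k[1,\infty)$ and $|\phi_\varepsilon^{(i)}(r)|\le c_1r^{-\beta_0-i}$ for $r\ge1$ and $1\le i\le k$. Such conditions are standard [5, 20].
- $\mathcal G_{\rm mix}$ consists of the normal scale mixtures in $\mathcal G$, that is, $\phi_\varepsilon(r)=Ee^{-Vr^2}$ for some $V\ge0$.

Throughout, $c_0\le1/4$ and $c_1$ is large enough in terms of $\beta_0$ and $k$. All these classes then contain the law $P_0$ with characteristic function $\phi_0(r)=(1+r^2)^{-\beta_0/2}$, which is the Laplace law if $\beta_0=2$. The minimax risk is
$$\mathcal R(\mathcal F,\mathcal G)=\inf_{\tilde f}\sup_{f\in\mathcal F,\,P\in\mathcal G}E\|\tilde f-f\|^2,$$
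where $\tilde f$ may use both samples. Rate statements hold for all large $M$ and, unless stated otherwise, all $n\ge1$. Constants depend only on $d$ and the parameters of the classes.

Let $\Delta(t)=n^{-1}\sum_je^{it\cdot Y_j}$. A deconvolution estimator with a radial kernel has Fourier transform $\psi(|t|)\Delta(t)$, and
$$E|\psi\Delta-\phi_f|^2=|\psi\phi_\varepsilon-1|^2|\phi_f|^2+n^{-1}|\psi|^2(1-|\phi_Y|^2).\tag{4}$$
Suppose that $P$ is spherically symmetric, and let $S(r)$ be the mean of $|\phi_f|^2$ over $\{|t|=r\}$. Averaging (4) over each sphere and minimizing gives
$$\psi_{\rm opt}(r)=\frac{n\phi_\varepsilon(r)S(r)}{1+(n-1)\phi_\varepsilon(r)^2S(r)}=\frac{\langle\phi_f,\phi_Y\rangle_r}{E\|\Delta\|_{(r)}^2}.\tag{5}$$
The MISE of this optimal radial kernel is
$$R_n^*(f,P)=\frac1{(2\pi)^d}\int\frac{S\,(1-\phi_\varepsilon^2S)}{1+(n-1)\phi_\varepsilon^2S}\,dt.\tag{6}$$
For $d=1$, these are the optimal deconvolution kernel of [3] and its risk.

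Our benchmark for the two samples together is
$$\rho_{n,M}=M^{-2\delta/(2\delta+d)}\wedge n^{-2\delta/(2\delta+2\beta_0+d)}.\tag{7}$$
The following version of the classical rates is included because it is used later.

**Theorem 1.** *Let $\delta\ge1$ and $\beta_0>0$. If the error law is known to be $P_0$, then $\mathcal R(\mathcal F,\{P_0\})\asymp\mathcal R(\mathcal F^*,\{P_0\})\asymp\rho_{n,M}$.*

### 2.2. Error Distribution Is Unknown

Condition (3) alone does not make the contaminated sample useful.

**Theorem 2.** *If $\delta\ge1$ and $\beta_0\ge d$, then $\mathcal R(\mathcal F,\mathcal G)\asymp\mathcal R(\mathcal F^*,\mathcal G)\asymp M^{-2\delta/(2\delta+d)}$, however large $n$ is.*

Under spherical symmetry, the last expression in (5) is a regression coefficient. It does not mention the error law, and it can be estimated from unpaired samples. This leads to the following construction.

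*Step 1.* Split the error-free sample into parts of sizes $\lfloor M/2\rfloor$ and $\lceil M/2\rceil$, with empirical characteristic functions $\Delta_1$ and $\Delta_2$. Put $J=\lceil\log_2M\rceil$, $I_0=[0,1)$, and $I_j=[2^{j-1},2^j)$ for $1\le j\le J$. Define the bands $B_j=\{t:|t|\in I_j\}$.

*Step 2.* On each band form $J+3$ candidates, each set to zero outside the band. The first is $\Delta_1$. The second is
$$\frac{\langle\Delta_1,\Delta\rangle_{|t|}}{\|\Delta\|_{(|t|)}^2}\,\Delta(t),\qquad\text{with }0/0=0.\tag{8}$$
The others are the orthogonal projections of $\Delta_1$ in $L^2(B_j)$ onto
$$\{\psi(|t|)\Delta(t):\ \psi\text{ a polynomial of degree}<D\},\qquad D=1,2,4,\dots,2^J.$$

*Step 3.* Project $\Delta_21_{\{|t|<2^J\}}$ orthogonally onto the linear span of all candidates. Let $\hat f$ be the inverse Fourier transform of the result.

The variance of (8) is governed by
$$\kappa_f(r)=\sup_{\|u\|_{(r)}=1}\int f(x)|\mathcal E_ru(x)|^2dx,\qquad \mathcal E_ru(x)=\int u(t)e^{-it\cdot x}d\sigma_r(t).\tag{9}$$
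Its growth over $\mathcal F$ produces the effective dimension
$$s=\begin{cases}1+\dfrac{d-1}{d+1+2\delta},&\delta\ge(d-3)/2,\\[2ex]2-\dfrac{2}{d+1-2\delta},&\delta<(d-3)/2.\end{cases}\tag{10}$$
Note that $1\le s<2$ for all $d$ and $\delta$.

**Theorem 3.** *(a) For every bounded density $f$, every spherically symmetric $P$, and all $n\ge1$ and $M\ge2$,*
$$E\|\hat f-f\|^2\le R_n^*(f,P)+\frac1{(2\pi)^d}\min_{0\le j\le J}\Big\{\int_{|t|\ge2^j}|\phi_f|^2dt+\frac3M\int_0^{2^j}\kappa_f(r)\,dr\Big\}+\frac{2(J+1)(J+3)\|f\|_\infty}M.\tag{11}$$

*(b) Let $\delta\ge1$, and let $P$ range over all spherically symmetric laws. Then*
$$\sup_{f\in\mathcal F}\sup_P\big\{E\|\hat f-f\|^2-R_n^*(f,P)\big\}\le CM^{-2\delta/(2\delta+s)}.\tag{12}$$
*If $n\ge M^{3d}$, the same supremum is at least $cM^{-2\delta/(2\delta+s)}$ for every estimator.*

*(c) Both statements in (b) hold with $\mathcal F^*$ in place of $\mathcal F$ and $1$ in place of $s$.*

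**Remark 4.** Theorem 3 does not require (3). The error may be super smooth, it may have no density or no moments, and $\phi_\varepsilon$ may have zeros. In the lower bound in (b) for $d\ge2$, the target density has a component on a long thin tube, and the error law has mass at distances comparable to the length of the tube. The tail bound defining $\mathcal F^*$ excludes such tubes.

For ordinary smooth errors we obtain the minimax rates in both sample sizes.

**Theorem 5.** *Let $\delta\ge1$ and $\beta_0>0$.*

*(a) If $\beta_0\ge d$, then*
$$\mathcal R(\mathcal F,\mathcal G_0)\asymp\rho_{n,M}+M^{-2\delta/(2\delta+s)}.\tag{13}$$

*(b) If $k\ge0$ is an integer and $\beta_0+k>d/2$, then*
$$\mathcal R(\mathcal F^*,\mathcal G_k)\asymp\rho_{n,M}+M^{-2(\delta+k)/(2(\delta+k)+1)}.\tag{14}$$

*(c) Without further conditions,*
$$\mathcal R(\mathcal F,\mathcal G_{\rm mix})\asymp\rho_{n,M}+\frac{(\log M)^2}{M}.\tag{15}$$

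*The single estimator $\hat f$ attains all three upper bounds, and these hold for every $\beta_0>0$.*

**Remark 6.** The second terms in (13)–(15) do not depend on $\beta_0$. In (14), each derivative of $\phi_\varepsilon$ counts as one more derivative of $f$. The restrictions on $\beta_0$ in (a) and (b) keep the perturbed error laws nonnegative. For smaller $\beta_0$ we prove only the upper bounds.

Finally, we compare (15) with the noise sample design of [3, 9–12].

**Theorem 7.** *Let $\delta\ge1$ and $\beta_0>0$. If the error-free sample is replaced by $M$ independent draws from $P$, the minimax risk over $\mathcal F\times\mathcal G_{\rm mix}$ is at least $cM^{-2\delta/\beta_0}$ for every $n$.*

For $\beta_0>2\delta$ and large $n$, a sample from $f$ is therefore polynomially more useful than a sample from the unknown error law itself.

## 3. Examples

Theorems 2 and 5 determine the order of $M$ that is necessary and sufficient to reach the known-error rate $n^{-2\delta/(2\delta+2\beta_0+d)}$. Table 1 lists it for $\delta=1$. The entries are computed from the theorems; no simulations are reported. The first two rows include Laplace errors.

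Table 1: Required order of $M$ when $\delta=1$.

| $(d,\beta_0)$ | $\mathcal F,\ \mathcal G$ | $\mathcal F,\ \mathcal G_0$ | $\mathcal F^*,\ \mathcal G_0$ | $\mathcal F,\ \mathcal G_{\rm mix}$ |
|---|---|---|---|---|
| $(1,2)$ | $n^{3/7}$ | $n^{3/7}$ | $n^{3/7}$ | $n^{2/7}\log^2n$ |
| $(2,2)$ | $n^{1/2}$ | $n^{2/5}$ | $n^{3/8}$ | $n^{1/4}\log^2n$ |
| $(3,3)$ | $n^{5/11}$ | $n^{10/33}$ | $n^{3/11}$ | $n^{2/11}\log^2n$ |
| $(10,10)$ | $n^{3/8}$ | $n^{17/144}$ | $n^{3/32}$ | $n^{1/16}\log^2n$ |

The column for $\mathcal G$ is also the size that the error-free sample would need on its own. Symmetry alone lowers the required order as soon as $d\ge2$. The scale mixture structure lowers it in every dimension.

## Appendix

## Proofs of Theorems

We first list three classical facts. The first two are usually stated for $r=1$, and the general case follows by dilation. The letters $c$ and $C$ denote positive constants that may change from line to line.

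(A1) (Agmon–Hörmander [17].) If $\|u\|_{(r)}=1$, then $\int_B|\mathcal E_ru|^2\le Cw$ for every ball $B$ of radius $w$.

(A2) (Stein–Tomas [18, 19].) If $d\ge2$ and $\|u\|_{(r)}=1$, then $\int|\mathcal E_ru|^{2(d+1)/(d-1)}\le Cr$.

(A3) ([19, Chapter VIII].) The function $\mathcal J(y)=(2\pi)^{-d}\int e^{-iyt_1}d\sigma_1(t)$ satisfies $|\mathcal J^{(i)}(y)|\le C_i(1+y)^{-(d-1)/2}$ for $y\ge0$. For $y\ge1$, it equals ${\rm Re}\,(e^{iy}\mathcal A(y))$, where $|\mathcal A^{(i)}(y)|\le C_iy^{-(d-1)/2-i}$.

The upper bounds rest on the next two lemmas.

**Lemma A.1.** *For all $r>0$, $\kappa_f(r)\le C(1+r)^{s-1}$ on $\mathcal F$, and $\kappa_f(r)\le C$ on $\mathcal F^*$.*

*Proof.* Let $\|u\|_{(r)}=1$ and $G=|\mathcal E_ru|^2$. By the Cauchy–Schwarz inequality, $G\le Cr^{d-1}$. This settles the cases $d=1$ and $r\le1$. For $f\in\mathcal F^*$ and $d\ge2$, applying (A1) on dyadic annuli gives $\int fG\le C\sum_{i\ge0}2^{-3i/2}2^i\le C$.

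Now let $f\in\mathcal F$, $d\ge2$, $r>1$, and $\theta=(d-1)/(d+1)$. Take a radial Schwartz function $K$ with $\phi_K=1$ on $|t|\le1$ and $\phi_K=0$ on $|t|\ge2$. Put
$$K_i=2^{id}K(2^i\cdot),\qquad f_i=K_i*f,\qquad f_\infty=f,\qquad G_i=|K_i|*G.$$
Applying (A1) on cubes of side $2^{-i}$ gives $G_i\le C2^{i(d-1)}$. By (A2), $\|G\|_{1/\theta}\le Cr^\theta$. Therefore
$$\Big|\int f_iG\Big|\le C2^{i(d-1)},\qquad\Big|\int(f-f_i)G\Big|\le Cr^\theta\|f-f_i\|_{(d+1)/2}.\tag{A.1}$$
The function $f-f_i$ is bounded in $L^1$ and $L^\infty$, and $\|f-f_i\|\le C2^{-i\delta}$. By interpolation,
$$\|f-f_i\|_{(d+1)/2}\le\begin{cases}C2^{-2i\delta\theta},&d\le3,\\ C2^{-4i\delta/(d+1)},&d>3.\end{cases}\tag{A.2}$$

For $d>3$ we need one more estimate. Let $G^*$ be the Hardy–Littlewood maximal function of $G$. Then $G_l\le C(G^*\wedge2^{l(d-1)})$. Splitting the sum where these two quantities cross gives, pointwise,
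$$\sum_l2^{-l(d-3)}G_l^2\le C(G^*)^{(d+1)/(d-1)}.$$
By the maximal theorem and (A2), $\sum_l2^{-l(d-3)}\|G_l\|^2\le Cr$. Moreover,
$$f_{l+1}-f_l=K_{l+2}*(f_{l+1}-f_l),\qquad\sum_{l\ge0}2^{2l\delta}\|f_{l+1}-f_l\|^2\le C.$$
The Cauchy–Schwarz inequality now gives, for $0\le i<i'\le\infty$,
$$\Big|\int(f_{i'}-f_i)G\Big|\le\sum_{i\le l<i'}\|f_{l+1}-f_l\|\,\|G_{l+2}\|\le Cr^{1/2}\sup_{i\le l<i'}2^{l((d-3)/2-\delta)}.\tag{A.3}$$

If $\delta\ge(d-3)/2$, choose $2^i\asymp r^{1/(d+1+2\delta)}$. Bound $\int(f-f_i)G$ by (A.1)–(A.2) when $d\le3$, and by (A.3) with $i'=\infty$ when $d>3$. In both cases $\int fG\le C2^{i(d-1)}\le Cr^{s-1}$.

If $\delta<(d-3)/2$, choose $i\ge1$ with $2^i\asymp r^{1/(d+1-2\delta)}$, and write $f=f_0+(f_i-f_0)+(f-f_i)$. The three terms contribute at most
$$C,\qquad Cr^{1/2}2^{i((d-3)/2-\delta)},\qquad Cr^\theta2^{-4i\delta/(d+1)}.$$
Each is at most $Cr2^{-2i}\le Cr^{s-1}$. □

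For a bounded deterministic $\psi$, let $R_j(\psi)$ be the integral of (4) over $B_j$. Let $\ell_j$ be the smallest of the four numbers
$$\int_{B_j}|\phi_f|^2,\qquad\frac{3|B_j|}M,\qquad\inf_\psi R_j(\psi)+\frac3M\int_{I_j}\kappa_f,\qquad\min_D\Big\{\inf_{\deg\psi<D}R_j(\psi)+\frac{3(2\pi)^d\|f\|_\infty D}M\Big\},\tag{A.4}$$
where $D$ ranges over $1,2,4,\dots,2^J$.

**Lemma A.2.** *For every bounded $f$ and every error law,*
$$E\|\hat f-f\|^2\le\frac1{(2\pi)^d}\Big\{\sum_{j=0}^J\ell_j+\int_{|t|\ge2^J}|\phi_f|^2\Big\}+\frac{2(J+1)(J+3)\|f\|_\infty}M.\tag{A.5}$$

*Proof.* Let $\Delta'$ be the empirical characteristic function of $N$ draws from $f$. Let $\Pi$ be a fixed orthogonal projection in $L^2(B)$, where $B$ is bounded. Then
$$E\|\Pi\Delta'-\phi_f\|_B^2=\|\Pi\phi_f-\phi_f\|_B^2+E\|\Pi(\Delta'-\phi_f)\|_B^2.\tag{A.6}$$
For a unit vector $e\in L^2(B)$, Plancherel's theorem gives $E|\langle\Delta'-\phi_f,e\rangle|^2\le(2\pi)^d\|f\|_\infty/N$. Hence the last term of (A.6) is at most $(2\pi)^d\|f\|_\infty\,{\rm rank}(\Pi)/N$. If $\Pi$ is the identity, it is at most $|B|/N$.

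Condition on the $Y_j$. Candidate (8) is $\Pi\Delta_1$, where $\Pi$ projects onto all radial multiples of $\Delta$ in $L^2(B_j)$. With $e_r=\Delta/\|\Delta\|_{(r)}$, polar coordinates give
$$E\|\Pi(\Delta_1-\phi_f)\|_{B_j}^2=\int_{I_j}E|\langle\Delta_1-\phi_f,e_r\rangle_r|^2dr\le\frac1{\lfloor M/2\rfloor}\int_{I_j}\kappa_f(r)\,dr.$$
For each projection in Step 2, the first term of (A.6) is at most $\|\psi\Delta-\phi_f\|_{B_j}^2$ whenever $\psi\Delta$ lies in its range. Now average over the $Y_j$ and use $\lfloor M/2\rfloor\ge M/3$. On each band, either zero or one of the candidates has expected squared error at most $\ell_j$.

The sum of these choices belongs to the span in Step 3. That span is independent of $\Delta_2$ and has dimension at most $(J+1)(J+3)$. A last application of (A.6) proves (A.5). □

We next prepare the lower bounds. Fix a radial density $q$ such that $\phi_q$ vanishes for $|t|\ge1/2$ and
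$$q(x)\asymp(1+|x|^2)^{-d},\qquad q\le m/4,\qquad2^\delta\|\phi_q\|^2\le m/16.$$
If $d\ge2$, we also require $q(x)\le(m/2)(1+|x|)^{-3/2}$. To obtain $q$, convolve a band-limited radial Schwartz density with the density proportional to $(1+|x|^2)^{-d}$, and dilate by a large factor.

For $L\ge1\ge w>0$, put
$$\Lambda={\rm diag}(L,w,\dots,w),\qquad a=1\wedge(\det\Lambda)^{-1},\qquad p(x)=(1-a\det\Lambda)\,q(x)+a\,q(\Lambda^{-1}x).\tag{A.7}$$
Then $p$ is a density, and $p=q$ if $\Lambda=I$. Define
$$\|g\|_{\nu,\Lambda}=\sum_{|\alpha|\le2d}\|(\Lambda^{-1}\partial)^\alpha g\|_{L^\nu},\qquad\nu=1,2.$$
Let $H(\omega,\omega')$ denote Hamming distance.

**Lemma A.3.** *(i) If $g$ is smooth, real, even, and compactly supported, then*
$$|g^\vee|\le Ca^{-1}\|g\|_{1,\Lambda}\,p,\qquad\int(g^\vee)^2/p\le Ca^{-1}\|g\|_{2,\Lambda}^2.$$

*(ii) If $h$ is smooth, real, and even, and its derivatives of orders $0,\dots,2d$ are bounded by $\tau$ on $|t|\le2$, then $|(\phi_qh)^\vee|\le C\tau q$.*

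*(iii) Let $D$ be large, and let $\Omega\subset\{-1,1\}^D$ contain at least half of the cube. Suppose that the pairs $(f_\omega,P_\omega)$, $\omega\in\Omega$, belong to the model and satisfy $\|f_\omega-f_{\omega'}\|^2\ge\epsilon^2H(\omega,\omega')/D$. If all Kullback–Leibler divergences between the corresponding laws of the data are at most $D/200$, then the minimax risk is at least $c\epsilon^2$.*

*Proof.* (i) Up to a factor of modulus one, $(\Lambda^{-1}x)^\alpha g^\vee$ is the inverse transform of $(\Lambda^{-1}\partial)^\alpha g$. Combine the $L^1$–$L^\infty$ bound and Plancherel's theorem with $p\ge ca(1+|\Lambda^{-1}x|^2)^{-d}$.

(ii) With $K$ as in Lemma A.1, $(\phi_qh)^\vee=q*(\phi_Kh)^\vee$. Apply (i) and $q*q\le Cq$.

(iii) By Hoeffding's inequality, a Hamming ball of radius $D/4$ contains at most the fraction $e^{-D/8}$ of the cube. Hence $\Omega$ contains at least $e^{D/8}/2$ points at mutual distance greater than $D/4$. Apply Fano's inequality [22, Chapter 2]. □

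If $f_\omega,f_{\omega'}\ge p/2$, the divergence between the corresponding error-free samples is at most
$$2M\int(f_\omega-f_{\omega'})^2/p.\tag{A.8}$$

Several of our error laws have the following form. Put $\lambda=2^{-\beta_0/2}/4$ and
$$\phi_*(t)=(1-\lambda)\phi_0(t)+\lambda\phi_q(Lt).$$
Let $h$ be smooth, real, even, and compactly supported in $|t|>1$, with $|h|\le1/2$. Suppose that
$$|(\phi_0h)^\vee(x)|\le\lambda L^{-d}q(x/L)\quad\text{for all }x.\tag{A.9}$$
Then $\phi_*(1+h)=\phi_*+(1-\lambda)\phi_0h$ is a characteristic function. Its ratio to $\phi_0$ lies in $[1/4,2]$, so it satisfies (3).

In the constructions below, $\eta>0$ is a small constant chosen last.

*Proof of Theorems 1 and 2.* Cutting off the error-free empirical characteristic function at $|t|=T$ gives risk at most $C(T^{-2\delta}+T^d/M)$. Taking $\psi=1_{\{r\le T\}}/\phi_\varepsilon$ in (4) gives risk at most $C(T^{-2\delta}+T^{2\beta_0+d}/n)$. Optimizing $T$ proves the upper bounds. It also shows that
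$$R_n^*(f,P)\le Cn^{-2\delta/(2\delta+2\beta_0+d)},\qquad f\in\mathcal F,\ P\in\mathcal G_0.\tag{A.10}$$

For the lower bounds, take $\Lambda=I$. Let $z_1,\dots,z_D$ be the points of $3\mathbb Z^d$ with $2T\le|z|\le3T$ and positive first coordinate, so $D\asymp T^d$. Hoeffding's inequality on a grid of polynomial size in a period cell shows that at least half of all sign vectors $\zeta$ satisfy
$$\sup_x\Big|\sum_l\zeta_l\cos(z_l\cdot x)\Big|\le C\sqrt{D\log T}.$$
Fix one such $\zeta$, and let $\Omega$ consist of the $\omega$ for which $(\zeta_l\omega_l)_l$ also satisfies this bound.

Take smooth radial functions $b_1\not\equiv0$ and $b_2$, with values in $[0,1]$ and support in the unit ball, such that $b_2=1$ on the support of $b_1$. With $A=\eta T^{-\delta-d/2}$, put
$$g_\omega(t)=A\sum_l\frac{\zeta_l}{1+\eta\omega_l}\{b_1(t-z_l)+b_1(t+z_l)\},\qquad f_\omega=q+g_\omega^\vee.$$
Since $(1+\eta\omega_l)^{-1}=(1-\eta\omega_l)/(1-\eta^2)$, we have $|g_\omega^\vee|\le CT^{-\delta}\sqrt{\log T}\,q$ on $\Omega$. The Sobolev integral of $g_\omega$ is at most $C\eta^2$. Thus $f_\omega\in\mathcal F^*$ and $f_\omega\ge q/2$ for small $\eta$ and large $T$. Also,
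$$\|g_\omega-g_{\omega'}\|^2\ge c\eta^2A^2H(\omega,\omega'),\qquad\|g_\omega-g_{\omega'}\|_{2,I}^2\le C\eta^2A^2D.$$

For Theorem 1, choose $T$ with $T^{-2\delta}=\rho_{n,M}$. The density of $Y$ is at least $(q*P_0)/2\ge cq$. All derivatives of $\phi_0$ are $O(T^{-\beta_0})$ on the support of $g_\omega$. By Lemma A.3(i), the total divergence is at most
$$C(M+nT^{-2\beta_0})\eta^2A^2D\le C\eta^4D.$$
Lemma A.3(iii) gives the lower bound $cT^{-2\delta}$.

For Theorem 2, choose $T=M^{1/(2\delta+d)}$ and put
$$h_\omega(t)=\eta\sum_l\omega_l\{b_2(t-z_l)+b_2(t+z_l)\}.$$
Since $\|\phi_0h_\omega\|_{1,I}\le C\eta T^{d-\beta_0}$, condition (A.9) holds for small $\eta$. Let $P_\omega\in\mathcal G$ have characteristic function $\phi_*(1+h_\omega)$. The product $\phi_{f_\omega}(1+h_\omega)$ does not depend on $\omega$, so neither does the law of $Y$. The divergence is again at most $C\eta^4D$, and Lemma A.3(iii) applies. □

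The next lemma contains the main construction.

**Lemma A.4.** *If $\beta_0\ge d$, then $\mathcal R(\mathcal F,\mathcal G_0)\ge cM^{-2\delta/(2\delta+s)}$. If $\beta_0+k>d/2$, then $\mathcal R(\mathcal F^*,\mathcal G_k)\ge cM^{-2(\delta+k)/(2(\delta+k)+1)}$.*

*Proof.* For $d=1$, the first assertion is contained in the second. Choose the parameters in (A.7) as follows.

| Case | $w$ | $L$ | $a$ |
|---|---|---|---|
| I: first assertion, $d\ge2$, $\delta\ge(d-3)/2$ | $T^{-1/(d+1+2\delta)}$ | $Tw^2$ | $w^{2\delta}$ |
| II: first assertion, $\delta<(d-3)/2$ | $T^{-1/(d+1-2\delta)}$ | $Tw^2$ | $1$ |
| III: second assertion | $1$ | $1$ | $1$ |

In Cases I and II put $k=0$, and note that $aL=T^{s-1}$. Define $T$ by
$$M=T^{2\delta+2k+1}aL.\tag{A.11}$$
It suffices to prove the lower bound $cT^{-2\delta-2k}$. In all cases,
$$1\le L\le Tw^2,\qquad a^2\det\Lambda=w^{2\delta},\qquad T^{1/2-\delta}w^{(1-d)/2}\le a.\tag{A.12}$$
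The last inequality is equivalent to $(\delta-1)(2\delta+d)\ge0$ in Case I and to $(\delta-1)(d-2\delta)\ge0$ in Case II. The middle identity shows that the Sobolev integral of $p$ is at most $m/4$. Also $p\le m/2$, and $\phi_p$ vanishes for $|t|\ge1/w$.

*The target densities.* Write $t=(t_1,t')$. Let $\chi$ be smooth, equal to 1 on $[1,3]$, and supported in $[1/2,4]$. Let $\chi_0$ be smooth and radial on $\mathbb R^{d-1}$, equal to 1 on $|t'|\le1/2$, and supported in $|t'|\le1$; it is omitted if $d=1$. Take $b_0\in C_c^\infty(0,1)$ such that $b=b_0^{(d)}$ is nonzero and $|b|\le1$. Put
$$D=\lfloor TL\rfloor,\qquad e_l(r)=b(L(r-2T)-l+1),\qquad h_\omega(r)=\eta T^{-k}\sum_{l=1}^D\omega_le_l(r).$$
The $e_l$ have disjoint supports in $[2T,3T]$. With $A=\eta T^{-\delta-1/2}w^{(d-1)/2}$, define
$$g_0(t)=A\chi(|t_1|/T)\chi_0(wt'),\qquad g_\omega(t)=\frac{g_0(t)}{1+h_\omega(|t|)},\qquad f_\omega=p+g_\omega^\vee.$$

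Set $v=\Lambda t$ and $y=|v_1|/(TL)$. On the support of $g_0$ we have $y\in[1/2,4]$, $|v'|\le1$, and
$$L|t|=|v_1|+\frac{L}{Tw^2}\cdot\frac{|v'|^2}{y+\sqrt{y^2+|v'|^2/(Tw)^2}}.$$
By (A.12), all $v$-derivatives of $L|t|$ of positive order are bounded there. Consequently, the $v$-derivatives of $g_\omega$ are $O(A)$, and those of $g_\omega-g_{\omega'}$ are $O(\eta T^{-k}A)$. The support has volume $O(Tw^{1-d})$, so
$$\|g_\omega\|_{1,\Lambda}\le C\eta T^{1/2-\delta}w^{(1-d)/2}\le C\eta a,\qquad\|g_\omega-g_{\omega'}\|_{2,\Lambda}^2\le C\eta^4T^{-2\delta-2k}.\tag{A.13}$$
The Sobolev integral of $g_\omega$ is at most $C\eta^2$. By Lemma A.3(i), $p/2\le f_\omega\le2p$ for small $\eta$. Hence $f_\omega\in\mathcal F$, and $f_\omega\in\mathcal F^*$ in Case III.

If $\omega_l\ne\omega'_l$, then $|g_\omega-g_{\omega'}|\ge2\eta T^{-k}A|e_l(|t|)|$ for $|t'|\le1/(2w)$. Integrating first in $t_1$ gives
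$$\|f_\omega-f_{\omega'}\|^2\ge c\eta^2T^{-2k}A^2w^{1-d}L^{-1}H(\omega,\omega')\ge c\eta^4T^{-2\delta-2k}\frac{H(\omega,\omega')}D.\tag{A.14}$$

*The error laws.* We show that $h_\omega$ satisfies (A.9) for at least half of all $\omega$. Put
$$u_l(x)=(\phi_0e_l)^\vee(x)=\int e_l(r)\phi_0(r)r^{d-1}\mathcal J(r|x|)\,dr,\qquad Q=T^{d-1-\beta_0}L^{-1}(TL)^{-(d-1)/2}.$$
We claim that
$$|u_l(x)|\le CQ(1+|x|/L)^{-2d-1}.\tag{A.15}$$
For $|x|\le L$, use $b=b_0^{(d)}$ to integrate by parts $d$ times. By (A3),
$$|u_l(x)|\le CL^{-d-1}T^{d-1-\beta_0}(T^{-1}+|x|)^d(1+T|x|)^{-(d-1)/2}\le CQ.$$
For $|x|>L$, write $\mathcal J(r|x|)={\rm Re}\,(e^{ir|x|}\mathcal A(r|x|))$. The $N$th $r$-derivative of $e_l(r)\phi_0(r)r^{d-1}\mathcal A(r|x|)$ is $O(L^{N+1}Q)$, and it is supported in an interval of length $1/L$. Integrating by parts $N=2d+1$ times against the exponential proves (A.15).

It follows that at least half of all $\omega$ satisfy
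$$\Big|\sum_l\omega_lu_l(x)\Big|\le CQ\sqrt{D\log T}\,(1+|x|/L)^{-2d}\quad\text{for all }x.\tag{A.16}$$
Indeed, for $|x|\ge LD$ this follows from (A.15) and the triangle inequality. For $|x|\le LD$, the right side is at least a fixed negative power of $T$, while the sum is radial with Lipschitz constant $O(T^{d+1})$. It therefore suffices to check polynomially many radii. For these, Hoeffding's inequality and a union bound apply.

Let $\Omega$ be the set where (A.16) holds. Since $Q\sqrt D\le L^{-d}T^{-\beta_0}(TL)^{d/2}$, on $\Omega$ we have
$$|(\phi_0h_\omega)^\vee(x)|\le CT^{-\beta_0-k}(TL)^{d/2}\sqrt{\log T}\;L^{-d}q(x/L).$$
The factor $T^{-\beta_0-k}(TL)^{d/2}$ equals $T^{d-\beta_0}w^d$ in Cases I and II, and $T^{d/2-\beta_0-k}$ in Case III. Under our assumptions it is a negative power of $T$, so (A.9) holds for large $T$.

Thus $\phi_*(1+h_\omega)$ defines a law $P_\omega\in\mathcal G_0$. In Case III, $|h_\omega^{(i)}|\le C\eta T^{-i}$ for $i\le k$, so $P_\omega\in\mathcal G_k$.

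*Conclusion.* Under $(f_\omega,P_\omega)$, the characteristic function of $Y$ is $\phi_*(\phi_p+g_0)$, which does not depend on $\omega$. By (A.8), Lemma A.3(i), (A.11), and (A.13), the divergence between any two laws of the data is at most
$$CMa^{-1}\eta^4T^{-2\delta-2k}\le C\eta^4D.$$
The lemma follows from (A.14) and Lemma A.3(iii). □

*Proof of Theorem 3.* In (A.4), use the third entry with $\psi=\psi_{\rm opt}$ on $B_0,\dots,B_j$, and the first entry on the remaining bands. Lemma A.2 then gives (11).

By Lemma A.1, the expression in braces in (11) is at most $C(2^{-2j\delta}+2^{js}/M)$ on $\mathcal F$. The same holds on $\mathcal F^*$ with 1 in place of $s$. Optimizing $j$ proves the upper bounds in (b) and (c).

For the lower bounds, restrict $P$ to $\mathcal G_0$ with $\beta_0=d$. If $n\ge M^{3d}$, then (A.10) gives $R_n^*\le C/M$. This is negligible compared with the bounds of Lemma A.4 for $k=0$. □

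*Proof of Theorem 5.* We begin with the upper bounds. The tail integral and the last term in (A.5) are $O((\log M)^2/M)$, so it suffices to bound $\sum_j\ell_j$. Write $T=2^j$.

If the minimum in (7) is the first term, the first two entries of (A.4) give $\sum_j\ell_j\le C\rho_{n,M}$. Otherwise put $T_n=n^{1/(2\delta+2\beta_0+d)}$. The bands with $T>T_n$ contribute $O(\rho_{n,M})$ by the first entry. On the other bands, every multiplier used below satisfies $|\psi|\le CT^{\beta_0}$, so the variance terms in (4) also sum to $O(\rho_{n,M})$. It remains to bound the other terms.

For (a), use the first entry, or the third with $\psi=1/\phi_\varepsilon$. This gives
$$C\sum_j\big(T^{-2\delta}\wedge T^s/M\big)\le CM^{-2\delta/(2\delta+s)}.$$
The same argument proves (b) for $k=0$.

For (b) with $k\ge1$, put $T_M=M^{1/(2\delta+2k+1)}$. On the bands with $T\le T_M$, the third entry contributes $O(T_M/M)$ in total. On the other bands, $|(1/\phi_\varepsilon)^{(i)}|\le CT^{\beta_0-i}$ for $i\le k$. Jackson's theorem [21, Chapter 7] gives a polynomial $\psi$ of degree less than $D$ with $|\psi\phi_\varepsilon-1|\le CD^{-k}$ on $I_j$. Choose a dyadic $D\asymp1\vee(MT^{-2\delta})^{1/(2k+1)}$. The fourth entry then contributes at most
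$$C\sum_{T>T_M}\Big(T^{-2\delta}D^{-2k}+\frac DM\Big)\le C\,\frac{T_M+J}M,$$
as required.

For (c), the band $B_0$ contributes $O(1/M)$ by the third entry. The function $\phi_\varepsilon(z)=Ee^{-Vz^2}$ is analytic for $|\arg z|<\pi/4$, and $|\phi_\varepsilon(z)|\le\phi_\varepsilon(\sqrt{{\rm Re}\,z^2})$. For $j\ge1$, it is therefore $O(T^{-\beta_0})$ within distance $T/10$ of $I_j$. By Cauchy's estimate and (3), $|\phi_\varepsilon(z)|\ge cT^{-\beta_0}$ within distance $cT$ of $I_j$.

Bernstein's theorem on the approximation of analytic functions [21, Chapter 7] now gives a polynomial of degree less than $D$ with $|\psi\phi_\varepsilon-1|\le Ce^{-cD}$ on $I_j$. Take $D$ dyadic and of the order of a large multiple of $\log M$. Each band then contributes $O(\log M/M)$, and there are $O(\log M)$ bands.

We turn to the lower bounds. Theorem 1 supplies the term $\rho_{n,M}$ in every case, and Lemma A.4 supplies the second terms in (a) and (b). For the second term in (c), put
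$$\gamma=2(\delta+d),\qquad U=\frac{\log M}{4(\gamma+7)},\qquad D=\lfloor U^2\rfloor,\qquad\tau=\frac{\eta e^{\gamma U}}{\sqrt{MU}}.$$
With $u=\log(1+r^2)$, define
$$W(u)=\int_U^{2U}e^{-(u-v)^2}dv,\qquad h_\omega=\tau W(u)\sum_{l=1}^D\omega_l\sin(\pi lu/U).$$
Write $h_\omega=\int e^{-i\xi u}F_\omega(\xi)\,d\xi$. The Fourier transform of $W$ is bounded by $CUe^{-\xi^2/4}$, so
$$\int|F_\omega(\xi)|e^{2|\xi|}d\xi\le C\tau DUe^{2\pi U}\le CU^3M^{-1/4}\to0.\tag{A.17}$$

Let $V$ have the gamma distribution with shape $\alpha=\beta_0/2$ and scale 1. Then
$$E\big[V^{i\xi}e^{-Vr^2}\big]=\frac{\Gamma(\alpha+i\xi)}{\Gamma(\alpha)}\,\phi_0(r)e^{-i\xi u}.$$
Multiply the density of $V$ by the real function
$$v\mapsto1+\int v^{i\xi}\frac{\Gamma(\alpha)}{\Gamma(\alpha+i\xi)}F_\omega(\xi)\,d\xi.$$
By Stirling's formula, $|\Gamma(\alpha+i\xi)|\ge ce^{-2|\xi|}$. So by (A.17), this function lies in $[1/2,3/2]$ for large $M$. The resulting mixture has transform $\phi_0(1+h_\omega)$, and it has total mass one because $h_\omega(0)=0$. It therefore defines a law $P_\omega\in\mathcal G_{\rm mix}$.

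With $\chi$ as in Lemma A.4, put
$$g_0(t)=e^{-\gamma U}|t|^{-d/2}\chi(u/U),\qquad g_\omega=\frac{g_0}{1+h_\omega},\qquad\phi_{f_\omega}=\frac{\phi_q+g_0}{1+h_\omega}.$$
The law of $Y$ does not depend on $\omega$. On $|t|\le2$, the derivatives of $h_\omega$ of orders $0,\dots,2d$ are $O(e^{-U^2/2})=O(1/M)$. Lemma A.3(ii) gives
$$|f_\omega-q-g_\omega^\vee|\le Cq/M.$$

On the support of $g_0$, we have $e^{U/4}/2\le|t|\le e^{2U}$. There, the $t$-derivatives of $h_\omega$ of orders $1,\dots,2d$ are at most $C\tau DU^{2d}e^{-U/4}\le\tau$. Thus $\|g_\omega\|_{1,I}$ and the Sobolev integral of $g_\omega$ tend to zero. Hence $f_\omega\in\mathcal F$ and $f_\omega\ge q/2$.

The derivatives of $g_\omega-g_{\omega'}$ up to order $2d$ are bounded by $Ce^{-\gamma U}|t|^{-d/2}(|h_\omega-h_{\omega'}|+\tau)$. In polar coordinates, $|t|^{-d}dt$ is comparable to $du$. The sines are orthogonal on $[0,4U]$ and on $[U,2U]$, and $W$ is bounded, with $W\ge c$ on $[U,2U]$. Since $e^{-2\gamma U}\tau^2U=\eta^2/M$, we obtain
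$$\|g_\omega-g_{\omega'}\|_{2,I}^2\le\frac{C\eta^2D}M,\qquad\|f_\omega-f_{\omega'}\|^2\ge\frac{c\eta^2H(\omega,\omega')}M.$$
By (A.8), the divergences are at most $C(\eta^2D+1/M)$. Lemma A.3(iii) gives the lower bound $cD/M\asymp(\log M)^2/M$. □

*Proof of Theorem 7.* Put $T=M^{1/\beta_0}$ and $\mu=(1+T^2)^{-\beta_0/2}\le1/M$. Let $P_1$ be the mixture, with weights $1-\mu$ and $\mu$, of $P_0$ and its rescaling by the factor $(1+T^2)^{-1/2}$. Its characteristic function is $\phi_0(1+h)$, where
$$h(r)=\Big(\frac{1+r^2}{1+T^2+r^2}\Big)^{\beta_0/2}-\mu.$$
Hence $P_1\in\mathcal G_{\rm mix}$. Take $z\in\mathbb R^d$ with $|z|=T$, and put
$$g(t)=\eta T^{-\delta}\{b_1(t-z)+b_1(t+z)\},\qquad\phi_{f_1}=\phi_q+g,\qquad\phi_{f_0}=\phi_{f_1}(1+h).$$
On $|t|\le2$, the function $h$ and its derivatives are $O(1/M)$. On the support of $g$, they are bounded and $h\ge c$. By Lemma A.3(i)–(ii), both $f_0$ and $f_1$ belong to $\mathcal F$ for small $\eta$. Moreover, $\|f_0-f_1\|^2\ge cT^{-2\delta}$.

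Finally, $f_0*P_0=f_1*P_1$, and
$$P_1^{\otimes M}\ge(1-1/M)^MP_0^{\otimes M}\ge\tfrac14P_0^{\otimes M}.$$
The risks of any estimator at $(f_0,P_0)$ and $(f_1,P_1)$ therefore sum to at least $\|f_0-f_1\|^2/8\ge cM^{-2\delta/\beta_0}$. □
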